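\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\di}{\textnormal{dist}}
\newcommand{\gph}{\textnormal{gph}\,}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}. }

\begin{document}
\title{Newton Methods for Generalized Equations\\ under Gfrerer Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local theory of Newton's method for generalized equations $0\in F(u)+C(u)$ rests on first-order regularity. We extend it, for sufficiently smooth $F$, to singular solutions at which $F+C$ is merely Gfrerer regular in one critical direction. This means that the least singular value function has a positive subderivative in that direction. If the graph of $C$ is locally a semialgebraic cone, in particular if $C$ is polyhedral, then every point of a directional neighborhood starts a Josephy--Newton sequence that converges to the solution with ratio $1/2$. For variational inequalities over convex polyhedra, Gfrerer regularity is necessary and sufficient for the iterates to be locally unique and to converge in this way for all $F$ with the given first-order and second-order data. For the same class, a modification using an approximate direction, one Jacobian, and three affine subproblems per iteration converges Q-quadratically. When the graph is curved, as in semidefinite programming, the unmodified method may break down. We determine its exact linear rates along an isolated critical ray for semialgebraic maximal monotone $C$. We also prove local superlinear convergence of an inertial homotopy variant for square semialgebraic variational systems whose second-order contingent derivative in the given direction is nonempty. Strict complementarity is nowhere assumed.
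\end{abstract}

\section{Introduction}\label{sec.intro}

Complementarity problems, KKT systems, variational inequalities, and constraint systems are all instances of the {\em generalized equation}
\begin{equation}\label{GE}
0\in S(u):=F(u)+C(u),
\end{equation}
where $F:\R^n\to\R^m$ is smooth and $C:\R^n\rightrightarrows\R^m$ is set-valued. The basic algorithm for \eqref{GE} is the {\em Josephy--Newton method} \cite{Jos}
\begin{equation}\label{JN}
0\in F(u_k)+F'(u_k)(u_{k+1}-u_k)+C(u_{k+1}),
\end{equation}
which contains Newton's method for equations and sequential quadratic programming as special cases. Its fast local convergence is known under strong regularity \cite{Jos}, under metric regularity \cite{Don}, and under semistability with hemistability \cite{Bon}; see the books \cite{DR,IS}. Modified methods cope with nonisolated solutions when a suitable error bound holds; see, e.g., \cite{Fis,LW,Zeng}.

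For equations, there is a second classical theory, which requires neither metric regularity nor an error bound. It goes back to Reddien \cite{Red}, Decker and Kelley \cite{DK}, and Griewank \cite{Gri80,Gri85}. If $F$ is {\em $2$-regular} at a solution in some direction from the kernel of the Jacobian, then Newton's method converges to this solution with ratio $1/2$ from a starlike domain. As shown in \cite{IKS}, this mechanism explains the attraction of Newton-type methods to critical solutions. It has been carried over to complementarity problems by rewriting them as smooth, constrained, or piecewise smooth equations \cite{FIJ21,FIJ23,FIS,OW}. In those results, the assumptions and the algorithms refer to the chosen reformulation. We are not aware of a counterpart for \eqref{GE} and \eqref{JN} themselves.

A set-valued version of $2$-regularity was introduced by Gfrerer \cite{Gf}. Jelitte and Mordukhovich \cite{JM} characterize it, together with the related {\em metric $2$-regularity}, through the subderivative of the {\em least singular value} (LSV) function of the coderivative. They name the application of these notions to numerical methods as a major direction of future research. The present paper shows to what extent Gfrerer regularity can replace metric regularity in the theory of \eqref{JN}. Let $F$ satisfy the smoothness assumption \eqref{smooth} below, and let $S$ be Gfrerer regular at a solution $\bar u$ in one critical direction $w$. We prove the following.
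\begin{enumerate}
\item[\bf(a)] If $\gph C$ is locally a semialgebraic cone, then each point of a directional neighborhood of $\bar u$ starts a sequence \eqref{JN} converging to $\bar u$ with ratio $1/2$ (Theorem~\ref{th.main}). This covers all polyhedral mappings, and $\bar u$ need not be isolated.
\item[\bf(b)] For variational inequalities over convex polyhedra, the iterates are locally unique. Conversely, if this behavior occurs for all $F$ with the given first-order and second-order data, then Gfrerer regularity holds (Theorem~\ref{th.char}).
\item[\bf(c)] For the same class, Q-quadratic convergence is restored by a method that needs an approximation of $w$ and one Jacobian per iteration. It identifies neither ranks nor active sets (Theorem~\ref{th.quad}).
\item[\bf(d)] For curved graphs, the ratio of \eqref{JN} can be any number in $(0,1)$, and the subproblems can be unsolvable. We characterize the ratios when $C$ is semialgebraic and maximal monotone and $w$ spans an isolated critical ray (Theorem~\ref{th.ratio}). An inertial homotopy variant converges superlinearly when $\gph C$ is semialgebraic of dimension at most $m$ and the second-order contingent derivative of $S$ at $w$ is nonempty (Theorem~\ref{th.inertial}). These last two conditions always hold for KKT systems of nonlinear semidefinite programs.
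\end{enumerate}

The first three results come from one observation. After the rescaling $u_k-\bar u\mapsto 2^k(u_k-\bar u)$, iteration \eqref{JN} becomes an inexact {\em proximal point algorithm} for the graphical derivative of $S$, in which the second derivative of $F$ plays the role of the metric. No monotonicity is available for this algorithm. It is replaced by a resolvent bound, and the best constant in that bound is exactly the subderivative of the LSV function.

The material is arranged in the following way. Section~\ref{sec.prelim} collects the definitions and standing assumptions. Section~\ref{sec.res} derives the resolvent bound, and Section~\ref{sec.conv} proves the convergence theorem. Sections~\ref{sec.VI} and \ref{sec.quad} are devoted to variational inequalities over polyhedra. Section~\ref{sec.curved} treats nonpolyhedral variational systems, and Section~\ref{sec.conc} lists some open questions.

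\section{Basic Definitions and Preliminaries}\label{sec.prelim}

All spaces are Euclidean, $\B$ is the closed unit ball, and matrices carry the operator norm. We follow \cite{RW} for the tangent cone $T_\Omega$, the limiting normal cone $N_\Omega$, the graphical derivative $DT$, and the coderivative $D^*T$. Standard facts about semialgebraic sets are taken from \cite{BCR}. The letter $c$ denotes positive constants that depend only on the problem and may change from line to line.

\begin{definition}
The {\em LSV function} of a closed-graph mapping $T:\R^n\rightrightarrows\R^m$ is
\[
\Reg(x,y;T):=\inf_{\|z\|=1}\di\big[0,D^*T(x|y)(z)\big]\ \mbox{ for }(x,y)\in\gph T,
\]
with $\Reg(x,y;T):=\infty$ outside the graph.
\end{definition}

By the Mordukhovich criterion \cite{Mo93,RW}, $T$ is metrically regular around $(x,y)\in\gph T$ if and only if $\Reg(x,y;T)>0$, and the exact regularity bound is $\Reg(x,y;T)^{-1}$. For continuously differentiable $G$, the coderivative sum rule gives us
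\begin{equation}\label{sum}
\Reg(x,G(x)+y;G+T)=\inf_{\|z\|=1}\di\big[0,G'(x)^\top z+D^*T(x|y)(z)\big]\ge\Reg(x,y;T)-\|G'(x)\|.
\end{equation}
Lower bounds on the LSV function are used through the following standard covering argument.

\begin{lemma}\label{l.cover}
Let $T$ have closed graph, let $y_0\in T(x_0)$, and let $\|y_1-y_0\|<\sigma a$ with $\sigma,a>0$. Suppose that $\Reg(x,y;T)\ge\sigma$ whenever $\|x-x_0\|\le a$ and $y$ lies on the segment $[y_0,y_1]$. Then $y_1\in T(x_1)$ for some $x_1$ with $\|x_1-x_0\|\le\|y_1-y_0\|/\sigma$.
\end{lemma}
\pf Take $\sigma'\in(0,\sigma)$ with $\|y_1-y_0\|<\sigma'a$. By compactness, there is a largest $\lambda\in[0,1]$ such that $y_0+\lambda(y_1-y_0)\in T(x)$ for some $x$ with $\|x-x_0\|\le\lambda\|y_1-y_0\|/\sigma'$. Around this point of the graph, $T$ is metrically regular with constant $1/\sigma'$, and so maximality forces $\lambda=1$. It remains to let $\sigma'\nearrow\sigma$.\qed\medskip

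Throughout the paper, $\bar u$ solves \eqref{GE}, $\gph C$ is closed, and $F$ is continuously differentiable. We assume that
\begin{equation}\label{smooth}
F'\mbox{ is Lipschitz continuous around }\bar u\quad\mbox{and}\quad F'(\bar u+x)=A+B(x)+O(\|x\|^2),
\end{equation}
where $A:=F'(\bar u)$ and $B(x)$ is the semiderivative of $F'$ at $\bar u$ for $x$. The mapping $B$ is positively homogeneous and Lipschitz continuous. If $F$ has a locally Lipschitzian second derivative, then \eqref{smooth} holds with $B(x)=F''(\bar u)[x,\cdot]$.

In all the proofs, we translate the variable and move the constant $F(\bar u)$ into $C$, so that $\bar u=0$ and $F(0)=0$. This does not affect \eqref{JN}. Put $F_2(u):=Au+\frac12B(u)u$. Integrating \eqref{smooth} along segments shows that the functions $x\mapsto t^{-2}(F(tx)-tAx)$ converge locally uniformly to $\frac12B(x)x$ as $t\searrow0$, while their Jacobians converge to $B(x)$. Hence $F_2'=A+B$, and
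\begin{equation}\label{taylor}
F(u)=F_2(u)+O(\|u\|^3),\qquad F'(u)=F_2'(u)+O(\|u\|^2).
\end{equation}

Denote $L:=DS(\bar u|0)$ and $Z:=L^{-1}(0)$. The nonzero elements of the closed cone $Z$ are the {\em critical directions}. For a unit vector $w$ and $\delta>0$, consider the {\em directional neighborhood}
\[
V_\delta(w):=\big\{\bar u+tx\;\big|\;0<t\le\delta,\ \|x\|=1,\ \|x-w\|\le\delta\big\}.
\]

\begin{definition}
The mapping $S$ is {\em Gfrerer regular} around $(\bar u,0)$ relative to $(w,0)$ if there are $\delta,c>0$ such that
\[
\|u-\bar u\|\cdot\di[u,S^{-1}(y)]\le c\cdot\di[y,S(u)]
\]
for all $(u,y)\in(\bar u,0)+[0,\delta]\cdot\big((w,0)+\delta\B\big)$ satisfying $\di[y,S(u)]\le\delta\|u-\bar u\|^2$. For brevity, we then say that $S$ is {\em Gfrerer regular in the direction $w$}.
\end{definition}

Define the lower semicontinuous and positively homogeneous function
\begin{equation}\label{gamma}
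\gamma(w):=\liminf_{t\searrow0,\ (x,y)\to(w,0)}t^{-1}\Reg(\bar u+tx,ty;S).
\end{equation}
It equals $\infty$ when $S$ is metrically regular around $(\bar u,0)$, and it is the subderivative $d\Reg(\bar u,0;S)(w,0)$ otherwise. It is shown in \cite[Section~6]{JM}, on the basis of \cite{Gf}, that {\em $S$ is Gfrerer regular in a critical direction $w$ if and only if $\gamma(w)>0$}. We use Gfrerer regularity only in this form.

\section{The LSV Function as a Resolvent Bound}\label{sec.res}

We call $C$ {\em conic at $\bar u$} if, near the point $(\bar u,-F(\bar u))$, its graph coincides with a closed cone having this point as the vertex. The cone need not be convex. Polyhedral mappings, whose graphs are finite unions of convex polyhedra, are conic at every solution. Other examples are constraints $F(u)\in D$ with a closed cone $D$ and $F(\bar u)=0$, and complementarity conditions over closed convex cones at points where both complementary vectors vanish.

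Only points of $\gph C$ near the vertex occur in Sections~\ref{sec.res}--\ref{sec.quad}. In the proofs of these sections, we thus identify $\gph C$ with the cone, so that $L=A+C$.

\begin{proposition}\label{p.res}
If $C$ is conic at $\bar u$ and $w$ is a critical direction, then
\begin{equation}\label{resform}
\gamma(w)=\liminf_{t\searrow0,\ (x,y)\to(w,0)}t^{-1}\Reg\big(x,y;L+tB(w)\big).
\end{equation}
\end{proposition}
\pf Let $v\in C(x)$. Since $\gph C$ is a cone, $D^*C(tx|tv)=D^*C(x|v)$. By \eqref{sum}, the numbers
\[
\Reg(tx,F(tx)+tv;S)\quad\mbox{and}\quad\Reg\big(x,(A+tB(w))x+v;L+tB(w)\big)
\]
are therefore both infinite or differ by at most $\|F'(tx)-A-tB(w)\|$. The latter is $o(t)$ as $t\searrow0$ and $x\to w$. In both \eqref{gamma} and \eqref{resform}, the condition $y\to0$ means that $v\to-Aw$, and so the lower limits agree.\qed\medskip

Thus Gfrerer regularity says that the resolvents $(L+tB(w))^{-1}$ are Lipschitz-like with constants $O(1/t)$, on a neighborhood independent of $t$. We combine this with the error bound
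\begin{equation}\label{EB}
d(x):=\di[x,Z]\le c\|y\|^\alpha\quad\mbox{for all }(x,y)\in\gph L\mbox{ near }(w,0),
\end{equation}
where $\alpha\in(0,1]$. Note that \eqref{EB} concerns the derivative $L$ and not $S$. It holds automatically with some $\alpha$ if the cone is semialgebraic, by the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}. It holds with $\alpha=1$ if $C$ is polyhedral \cite{Rob81}.

\begin{lemma}\label{l.res}
Let $C$ be conic at $\bar u$, and let $w$ be a unit critical direction satisfying $\gamma(w)>0$ and \eqref{EB}. Then there are $\delta_0,c>0$ such that, whenever
\begin{equation}\label{small}
0<t\le\delta_0,\qquad\|x-w\|\le\delta_0,\qquad\|E-B(w)\|\le\delta_0,\qquad\|q\|\le\delta_0,
\end{equation}
the inclusion
\begin{equation}\label{prox}
0\in L(x')+t\big(E(x'-x)+q\big)
\end{equation}
is solvable for $x'$, and each solution nearest to $x$ satisfies
\begin{equation}\label{proxest}
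\|x'-x\|\le c\big(d(x)+\|q\|\big),\qquad d(x')\le c\,t^\alpha\big(d(x)+\|q\|\big)^\alpha.
\end{equation}
\end{lemma}
\pf Take $\sigma>0$ with $2\sigma<\gamma(w)$. Proposition~\ref{p.res} gives us $a>0$ such that $\Reg(\xi,y;L+tB(w))\ge2\sigma t$ for $t\le a$, $\|\xi-w\|\le2a$, and $\|y\|\le2a$. Let $T(x')$ denote the right-hand side of \eqref{prox}. It differs from $L+tB(w)$ by an affine mapping whose linear part has norm at most $t\delta_0$ and whose values on $w+2a\B$ are $O(t)$. For small $\delta_0$, it follows from \eqref{sum} that
\[
\Reg(\xi,y;T)\ge\sigma t\quad\mbox{whenever }\|\xi-w\|\le2a,\ \|y\|\le a.
\]
Let $z\in Z$ be nearest to $x$. Since $w\in Z$, we have $d(x)\le\delta_0$ and $\|z-w\|\le2\delta_0\le a$. The vector $y_0:=t(E(z-x)+q)$ belongs to $T(z)$, and for small $\delta_0$ it satisfies
\[
\|y_0\|\le t\big(\|E\|d(x)+\|q\|\big)<\min\{\sigma ta,a\}.
\]
Lemma~\ref{l.cover} with $y_1=0$ provides a solution within $(\|E\|d(x)+\|q\|)/\sigma$ of $z$. This yields the first estimate in \eqref{proxest}. The second one follows by applying \eqref{EB} to $y=-t(E(x'-x)+q)\in L(x')$.\qed

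\section{Convergence of the Josephy--Newton Method}\label{sec.conv}

For a matrix $J$ and a point $u$, denote the solution set of the Newton subproblem by
\[
\Nw(J,u):=\big\{v\;\big|\;0\in F(u)+J(v-u)+C(v)\big\},
\]
and put $\Nw(u):=\Nw(F'(u),u)$. Let us show that a Newton step has the form \eqref{prox}. With $\bar u=0$ and $F(0)=0$, we have the identity
\[
F(u)+F'(u)(v-u)=Av+\big(F'(u)-A\big)\big(v-\tfrac12u\big)+R(u),
\]
where $R(u):=F(u)-\frac12(A+F'(u))u=O(\|u\|^3)$ by \eqref{taylor}. Substitute $u=tx$ and $v=\frac12tx'$, and multiply by $2/t$. If $C$ is conic, we see that
\begin{equation}\label{step}
\tfrac12tx'\in\Nw(tx)\iff x'\mbox{ solves \eqref{prox} with }E=\frac{F'(tx)-A}{t},\quad q=\frac{2R(tx)}{t^2}.
\end{equation}
For $x$ near $w$ and small $t$, these data satisfy
\begin{equation}\label{Eq}
\|E-B(w)\|\le c\big(\|x-w\|+t\big),\qquad\|q\|\le ct.
\end{equation}

\begin{theorem}\label{th.main}
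Let $C$ be conic at $\bar u$, and let $S$ be Gfrerer regular in a unit critical direction $w$. Assume \eqref{EB}, which is automatic if the cone is semialgebraic and holds with $\alpha=1$ if $C$ is polyhedral. Then there is $c>0$ such that for every $\ep\in(0,1)$ we find $\delta>0$ with the following property. Each $u_0\in V_\delta(w)$ starts a sequence \eqref{JN} satisfying
\begin{equation}\label{asym}
\big\|u_k-\bar u-t_kh\big\|\le c\,t_k^{1+\alpha}\quad\mbox{for all }k\ge1,\qquad t_k:=2^{-k}\|u_0-\bar u\|,
\end{equation}
with some critical direction $h\in w+\ep\B$. In particular,
\[
\frac{\|u_{k+1}-\bar u\|}{\|u_k-\bar u\|}\to\frac12\qquad\mbox{and}\qquad\|2u_{k+1}-u_k-\bar u\|=O\big(\|u_k-\bar u\|^{1+\alpha}\big).
\]
\end{theorem}
\pf By \eqref{Eq}, there is $\delta_1\in(0,\ep]$ such that the data in \eqref{step} satisfy \eqref{small} whenever $t\le\delta_1$ and $\|x-w\|\le\delta_1$. Let $\delta\le\delta_1$ and $x_0:=u_0/t_0$. As long as $\|x_k-w\|\le\delta_1$, define $x_{k+1}$ by applying Lemma~\ref{l.res} to \eqref{step} with $(t,x)=(t_k,x_k)$. Then the points $u_k:=t_kx_k$ satisfy \eqref{JN}, and
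\[
\|x_{k+1}-x_k\|\le c\big(d(x_k)+t_k\big),\qquad d(x_{k+1})\le c\,t_k^\alpha.
\]
Hence $\|x_1-x_0\|\le c\delta$ and $\|x_{k+1}-x_k\|\le ct_k^\alpha$ for $k\ge1$, with $c$ independent of $k$ and $\delta$. Summing the geometric series gives us $\|x_{k+1}-w\|\le c\delta^\alpha$, which is at most $\delta_1$ for small $\delta$. The construction therefore never stops, and $\{x_k\}$ converges to some $h\in w+\ep\B$ with $\|x_k-h\|\le ct_k^\alpha$ for $k\ge1$. This is \eqref{asym}, and $h\in Z$ because $d(x_k)\to0$.\qed\medskip

For a general set-valued mapping, the subproblems may have many solutions. As under metric regularity \cite{Don}, the theorem asserts the existence of a convergent sequence. Uniqueness is addressed in the next section.

\begin{remark}
Metric $2$-regularity relative to a critical direction $w$ implies that $\gamma(w)>0$. Thus the sufficient conditions of \cite{JM} become convergence conditions for \eqref{JN} in the setting of Theorem~\ref{th.main}. For polyhedral $C$, the condition from \cite[Section~5]{JM} requires that the inclusions
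\[
0\in A^\top z+D^*C(\bar u|-F(\bar u))(z),\qquad 0\in B(w)^\top z+A^\top\nu+D^*C(\bar u|-F(\bar u))(\nu)
\]
hold together only for $z=0$.
\end{remark}

\section{Characterization for Variational Inequalities}\label{sec.VI}

In this section and the next one, $m=n$ and $C=N_P$ for a convex polyhedron $P\subset\R^n$. This covers nonlinear complementarity problems and KKT systems of nonlinear programs. For a unit critical direction $w$, consider the polyhedral cones
\[
K_0:=T_P(\bar u)\cap\{F(\bar u)\}^\perp,\qquad K:=T_{K_0}(w)\cap\{Aw\}^\perp.
\]
By the reduction lemma \cite[Lemma~2E.4]{DR}, we have $L=A+N_{K_0}$, and $\gph N_{K_0}$ coincides near $(w,-Aw)$ with $(w,-Aw)+\gph N_K$. Hence there is $\ep_0>0$ such that, for $E,x,q$ in a given bounded set and all small $t$, a point $x'=w+e$ with $\|e\|\le\ep_0$ solves \eqref{prox} if and only if
\begin{equation}\label{reduced}
t\big(E(x-w)-q\big)\in(A+tE)e+N_K(e).
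\end{equation}

For a nonempty face $\Phi$ of $K$ and a matrix $M$, put $M_\Phi:=U^\top MU$, where the columns of $U$ form an orthonormal basis of the span of $\Phi$. For $\Phi=\{0\}$, let $\det M_\Phi:=1$ and $\sigma_{\min}(M_\Phi):=\infty$. By the theorems of Robinson \cite{Rob92} and of Dontchev and Rockafellar \cite{DR96}, the following are equivalent:
\begin{enumerate}
\item[\bf(R1)] $M+N_K$ is metrically regular around $(0,0)$.
\item[\bf(R2)] The inclusion $p\in Me+N_K(e)$ has exactly one solution for every $p\in\R^n$.
\item[\bf(R3)] The determinants of all the matrices $M_\Phi$ are nonzero and have the same sign.
\end{enumerate}
In this case, the solution mapping is continuous and piecewise linear with the pieces $UM_\Phi^{-1}U^\top$. Consequently,
\begin{equation}\label{faces}
\Reg(0,0;M+N_K)=\min_\Phi\sigma_{\min}(M_\Phi).
\end{equation}

\begin{lemma}\label{l.unique}
We have $\gamma(w)=\liminf_{t\searrow0}t^{-1}\Reg(0,0;A+tB(w)+N_K)$. If $\gamma(w)>0$ and $\delta_0$ is sufficiently small, then under \eqref{small} the inclusion \eqref{prox} has at most one solution in $w+\ep_0\B$.
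\end{lemma}
\pf The limiting normal cone to a closed cone at its vertex contains the normal cones at all its other points. Thus the LSV function of $A+tB(w)+N_K$ is smallest at the origin. The formula now follows from Proposition~\ref{p.res} and the reduction lemma. If $\delta_0<\gamma(w)$ is small, then \eqref{sum} shows that $M=A+tE$ satisfies (R1). Uniqueness follows from (R2) and \eqref{reduced}.\qed\medskip

Let $\nu_\Phi:=\dim\ker A_\Phi$. Define the numbers $\beta_\Phi$ by the expansion
\begin{equation}\label{beta}
\det\big(A+tB(w)\big)_\Phi=\beta_\Phi t^{\nu_\Phi}+O(t^{\nu_\Phi+1}).
\end{equation}
The singular value decomposition of $A_\Phi$ shows that \eqref{beta} is valid. It also shows that $\beta_\Phi=0$ exactly when $B(w)_\Phi$ maps some nonzero vector from the kernel of $A_\Phi$ into the range of $A_\Phi$.

\begin{theorem}\label{th.char}
Let $C=N_P$ for a convex polyhedron $P$, and let $w$ be a unit critical direction. The following are equivalent:
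\begin{enumerate}
\item[\bf(a)] $F+N_P$ is Gfrerer regular in the direction $w$.
\item[\bf(b)] The numbers $\beta_\Phi$ are nonzero and have the same sign for all nonempty faces $\Phi$ of $K$.
\item[\bf(c)] Let $\widetilde F$ be any mapping that satisfies \eqref{smooth} with the same $F(\bar u)$, $A$, and $B$. For every sufficiently small $\ep>0$, there is $\delta>0$ such that method \eqref{JN} for $\widetilde F+N_P$, started at any $u_0\in V_\delta(w)$, has at each step exactly one iterate satisfying
\begin{equation}\label{loc}
\big\|u_{k+1}-\tfrac12(u_k+\bar u)\big\|\le\ep\|u_k-\bar u\|,
\end{equation}
and these iterates converge to $\bar u$ with ratio $1/2$.
\end{enumerate}
\end{theorem}
\pf Put $M_t:=A+tB(w)$. We verify the three implications in turn.\\[0.5ex]
{\bf Step 1}: (b)$\Rightarrow$(a). For small $t$, the matrix $M_t$ satisfies (R3). Among the singular values of $(M_t)_\Phi$, exactly $\nu_\Phi$ are $O(t)$, while the others have positive limits. Since $\beta_\Phi\ne0$, it follows from \eqref{beta} that $\sigma_{\min}((M_t)_\Phi)\ge t/c$. Now \eqref{faces} and Lemma~\ref{l.unique} yield $\gamma(w)>0$.\\[0.5ex]
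{\bf Step 2}: (a)$\Rightarrow$(c). By Lemma~\ref{l.unique}, the number $\gamma(w)$ is the same for $F$ and $\widetilde F$. The sequence built in the proof of Theorem~\ref{th.main} has $\|x_k-w\|\le c\delta$ for all $k$, and so it satisfies \eqref{loc} when $\delta$ is small. Any iterate $\frac12t_kx'$ satisfying \eqref{loc} has $\|x'-x_k\|\le2\ep\|x_k\|$. For small $\ep$ and $\delta$, this gives us $\|x'-w\|\le\ep_0$, and thus $x'=x_{k+1}$ by Lemma~\ref{l.unique}.\\[0.5ex]
{\bf Step 3}: (c)$\Rightarrow$(b). Suppose that (b) fails. We first find matrices $G_t=O(t^2)$ such that $M_t+G_t$ violates (R3) for all small $t$. If two of the numbers $\beta_\Phi$ have opposite signs, take $G_t=0$. If $\beta_\Phi=0$, there are $k_0\ne0$ and $k_1$ with $A_\Phi k_0=0$ and $B(w)_\Phi k_0=-A_\Phi k_1$. Then $(M_t)_\Phi(k_0+tk_1)=O(t^2)$, and so some $G_t=O(t^2)$ makes $(M_t+G_t)_\Phi$ singular.

Since (R2) fails, there is $p_t$ for which the inclusion
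\begin{equation}\label{bad}
p_t\in(M_t+G_t)e+N_K(e)
\end{equation}
has either no solution or at least two. By positive homogeneity, we may assume that $\|p_t\|\le t^2$ and, in the second case, that two solutions lie in $t\B$. Define
\[
H_t:=M_t+G_t-F'(tw),\qquad g_t:=\tfrac t2(A+M_t+G_t)w-\tfrac t2p_t-F(tw).
\]
By \eqref{taylor}, we have $H_t=O(t^2)$ and $g_t=O(t^3)$. Take a $C^\infty$ function $\chi$ that is supported in $\frac12\B$ and equals one near the origin. Put
\[
\widetilde F(u):=F(u)+\sum_{t}\chi(u/t-w)\big(g_t+H_t(u-tw)\big),
\]
where $t$ runs through the sufficiently small powers of $1/4$. The summands have disjoint supports, and away from the origin the $j$-th derivative of their sum is $O(\|u\|^{3-j})$ for $j\le3$. Hence $\widetilde F$ is admissible in (c).

For $\widetilde F$ and $u_0=tw$, the data in \eqref{step} satisfy $A+tE=M_t+G_t$ and $-tq=p_t$. Thus \eqref{reduced} becomes \eqref{bad}. For any $\ep\le\ep_0/2$ and all small $t$ from our sequence, the first subproblem therefore has either no solution satisfying \eqref{loc} or at least two. This contradicts (c).\qed\medskip

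Step~3 uses only the first iteration, and $\widetilde F-F$ has a Lipschitz continuous second derivative. Observe also that for $k\ge1$ and small $\delta$, the rule \eqref{loc} can be applied without knowing $\bar u$. Indeed, the point $u_k+\frac12(u_k-u_{k-1})=\bar u+\frac12t_k(3x_k-2x_{k-1})$ is within $c\delta t_k$ of $\bar u+\frac12t_kw$, and so $u_{k+1}$ is the element of $\Nw(u_k)$ nearest to it.

In the next example, every critical direction violates strict complementarity, and the usual smooth reformulation loses $2$-regularity.

\begin{example}
Let $P:=\R\times\R_+^2$ and $\bar u:=0$. Let $F$ be any $C^3$ mapping with
\[
F(u)=\big(u_1^2,\ u_2+u_3+u_1u_2,\ u_2+u_3+u_1u_3\big)+O(\|u\|^3),
\]
where the subscripts denote coordinates. Then $Z=\R\times\{(0,0)\}$. For $w:=(1,0,0)$, we get $K=P$ and $B(w)=\mathrm{diag}(2,1,1)$. The matrix $A+tB(w)$ is symmetric with all eigenvalues at least $t$. Hence $\gamma(w)\ge1$, and Theorem~\ref{th.char} applies.

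Compare this with the reformulation by $\psi(u_i,F_i(u))=0$ for $i=2,3$, where $\psi(a,b):=2ab-\min\{0,a+b\}^2$ as in \cite{FIJ23,OW}. The last two rows of its Jacobian at $\pm tw$ are $O(t^3)$, and so it is not $2$-regular in any direction from $Z$. The natural residual, in turn, has four selections that are active to first order along $w$, and the kernels of their Jacobians do not all have the same dimension.\qed
\end{example}

\section{Quadratic Convergence}\label{sec.quad}

In the polyhedral case, Theorem~\ref{th.main} shows that the extrapolated point $2u_{k+1}-u_k$ has a quadratically small error. The iteration cannot simply be continued from this point, which may lie outside the directional neighborhood. For equations, Kelley and Suresh \cite{KS} avoid this difficulty by shortening the extrapolation, and Kelley \cite{Kel} reuses the Jacobian; see also \cite{Gri85}. These schemes have orders below two per Jacobian. Quadratic methods for equations are available if one determines the corank and uses second derivatives; see, e.g., \cite{LLZ}.

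We build on the ideas of \cite{Kel,KS}. The extrapolated point is pushed back along a fixed vector, and two steps with the old Jacobian then bring it close to the critical cone.

\begin{algorithm}\label{alg}
Choose $z_1,\widehat w\in\R^n$ and $\Lambda,\tau_0>0$, and put $u_0:=z_1+\tau_0\widehat w$. For $k=1,2,\ldots$, do the following:
\begin{enumerate}
\item[\bf(i)] Put $\tau_k:=\Lambda\tau_{k-1}^2$, $z_k':=z_k+\tau_k\widehat w$, and $J:=F'(u_{k-1})$.
\item[\bf(ii)] Find $z_k''\in\Nw(J,z_k')$ nearest to $z_k'$, and then find $u_k\in\Nw(J,z_k'')$ nearest to $z_k''$.
\item[\bf(iii)] Find $v_k\in\Nw(u_k)$ nearest to $\frac12(u_k+z_k)$, and put $z_{k+1}:=2v_k-u_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th.quad}
Let $C=N_P$ for a convex polyhedron $P$, and let $S$ be Gfrerer regular in a unit critical direction $w$. Then there are $\delta,\Lambda_0>0$ such that, whenever
\[
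\Lambda\ge\Lambda_0,\qquad\Lambda\tau_0\le\delta,\qquad\|\widehat w-w\|\le\delta,\qquad\|z_1-\bar u\|\le\delta\Lambda\tau_0^2,
\]
Algorithm~{\rm\ref{alg}} is well-defined, $u_k\to\bar u$, and
\[
\|u_{k+1}-\bar u\|\le8\Lambda\|u_k-\bar u\|^2\quad\mbox{for all }k\ge0.
\]
\end{theorem}
\pf Use Lemmas~\ref{l.res} and \ref{l.unique} with $\alpha=1$. Fix $\delta_1\le1/2$ such that the data in \eqref{step} satisfy \eqref{small} for $t\le\delta_1$ and $\|x-w\|\le\delta_1$. Let $\Lambda\ge1$, and let $\delta$ be small. The constants $c$ below do not depend on $\delta$, $\Lambda$, and $k$. We prove by induction that
\begin{equation}\label{ind}
\|z_k\|\le\delta\tau_k,\qquad\|u_{k-1}/\tau_{k-1}-w\|\le\delta_1.
\end{equation}
For $k=1$, this follows from the assumptions. Suppose that \eqref{ind} holds for some $k$, and put $t:=\tau_{k-1}$ and $s:=\tau_k$. Then $t\le\delta$ and $t^2\le s\le\delta t$.\\[0.5ex]
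{\bf Step 1}. By \eqref{ind}, we have $J=A+tE$ with $\|E-B(w)\|\le\delta_0$. Dividing the subproblem by $s$ shows that $sx'\in\Nw(J,sx)$ if and only if $x'$ solves \eqref{prox} with
\[
q=\frac{F(sx)-sAx}{st}.
\]
For $x$ near $w$, we have $\|q\|\le cs/t\le c\delta$. Hence Lemma~\ref{l.res} applies, and a nearest solution satisfies
\[
\|x'-x\|\le c\big(d(x)+\delta\big),\qquad d(x')\le c\big(t\,d(x)+s\big).
\]
Apply these estimates twice, starting from $x=z_k'/s\in w+2\delta\B$. For $\xi:=u_k/s$, we get
\[
\|\xi-w\|\le c\delta\le\delta_1,\qquad d(\xi)\le c(t^2+s)\le cs.
\]
{\bf Step 2}. By \eqref{step}, \eqref{Eq}, and Lemma~\ref{l.res}, there is $\xi'$ with $\frac12s\xi'\in\Nw(u_k)$ and $\|\xi'-\xi\|\le c(d(\xi)+s)\le cs$. Since $\frac12(u_k+z_k)=\frac12s(\xi+z_k/s)$, the choice of $v_k$ ensures that both $\xi'$ and $2v_k/s$ lie in $w+c\delta\B\subset w+\ep_0\B$. They coincide by Lemma~\ref{l.unique}. Therefore
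\[
\|z_{k+1}\|=s\|\xi'-\xi\|\le cs^2\le\delta\tau_{k+1},
\]
provided that $\Lambda\ge\Lambda_0:=\max\{1,c/\delta\}$. This completes the induction.

It follows from \eqref{ind} that $\frac12\tau_k\le\|u_k\|\le2\tau_k$ for all $k$. Hence $u_k\to0$ and $\|u_{k+1}\|\le2\Lambda\tau_k^2\le8\Lambda\|u_k\|^2$.\qed\medskip

The vector $\widehat w$ is needed only with a fixed accuracy. By \eqref{asym}, it can be obtained by normalizing a difference $u_k-u_{k+1}$ of the iterates from Theorem~\ref{th.main}.

\section{Applications to Nonpolyhedral Variational Systems}\label{sec.curved}

Now we drop the assumption that $C$ is conic. Throughout this section, we suppose instead that
\begin{equation}\label{semi}
B\mbox{ and }\gph C\mbox{ are semialgebraic, and }\dim\gph C\le m.
\end{equation}
The condition on $B$ holds whenever $F$ is twice differentiable at $\bar u$. The main examples are the square variational systems $0\in f(x)+\mathcal M(x)N_{C_0}(g(x))$, as in \cite[Section~8]{JM}, with a closed semialgebraic set $C_0$. They take the form \eqref{GE} with
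\begin{equation}\label{VS}
F(x,\lambda):=\big(f(x)+\mathcal M(x)\lambda,\,-g(x)\big),\qquad C(x,\lambda):=\{0\}\times N_{C_0}^{-1}(\lambda).
\end{equation}
Here $\dim\gph C=m$ by \cite{DL}, and $C$ is maximal monotone if $C_0$ is convex.

The {\em second-order contingent derivative} $D^2S(h)$ consists of all $\eta$ for which there are $t_i\searrow0$ and $(x_i,y_i)\to(h,\eta)$ with $t_i^2y_i\in S(\bar u+t_ix_i)$. Clearly, $D^2S(\lambda h)=\lambda^2D^2S(h)$ for $\lambda>0$, and $D^2S(h)=\varnothing$ for $h\notin Z$.

With $\bar u=0$ and $F(0)=0$, consider the semialgebraic family
\[
\Sigma_t(x):=t^{-2}\big(F_2(tx)+C(tx)\big),\qquad t>0.
\]
By \eqref{taylor}, the outer limit of $\gph\Sigma_t$ as $t\searrow0$ is $\gph D^2S$.

\begin{lemma}\label{l.second}
Assume \eqref{semi}. Let $h\ne0$, $\gamma(h)>0$, and $\eta\in D^2S(h)$. Then there are $a,c,\sigma>0$ and $\alpha\in(0,1]$ such that the following hold for all small $t>0$:
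\begin{enumerate}
\item[\bf(a)] If $\|x-h\|\le a$ and $\|y-\eta\|\le a$, then $\Reg(x,y;\Sigma_t)\ge\sigma$ and the set $\Sigma_t^{-1}(y)\cap(h+a\B)$ is finite.
\item[\bf(b)] The set $\Sigma_t^{-1}(\eta)$ meets $h+ct^\alpha\B$.
\item[\bf(c)] If $y\in\Sigma_t(x)$, $\|x-h\|\le a$, and $\|y-\eta\|\le a$, then $\|x-h\|\le c(\|y-\eta\|+t^\alpha)$.
\end{enumerate}
\end{lemma}
\pf Rescaling the definition of metric regularity gives us $\Reg(x,y;\Sigma_t)=t^{-1}\Reg(tx,t^2y;F_2+C)$. Thus the lower bound in (a) follows from \eqref{sum}, \eqref{taylor}, and \eqref{gamma}, with some radius $a_0$ in place of $a$.

Since $\gph\Sigma_t$ is semialgebraic of dimension at most $m$, there is $N$ such that $\Sigma_t^{-1}(y')$ has at most $N$ points for all $y'$ in a dense set. If $\|y-\eta\|\le a_0$ and $\Sigma_t^{-1}(y)$ had $N+1$ points in $h+a_0\B$, metric regularity would give $N+1$ points in every nearby fiber. This proves (a).

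The semialgebraic function $t\mapsto\di[(h,\eta),\gph\Sigma_t]$ has a limit as $t\searrow0$, which is zero because $\eta\in D^2S(h)$. Lemma~\ref{l.cover} then yields $\di[h,\Sigma_t^{-1}(\eta)]\to0$. For small $t$, the finite sets $\Sigma_t^{-1}(\eta)\cap(h+a_0\B)$ are traced by finitely many bounded semialgebraic curves. By their Puiseux expansions, each of these curves converges at a rate $O(t^\alpha)$, and at least one of them converges to $h$. This proves (b).

Choose $a_1\in(0,a_0)$ smaller than the distance from $h$ to the other limits. For small $t$, all points of $\Sigma_t^{-1}(\eta)\cap(h+a_1\B)$ are then within $ct^\alpha$ of $h$. Take $a$ with $a+2a/\sigma\le a_1$. For $(x,y)$ as in (c), Lemma~\ref{l.cover} provides such a point within $\|y-\eta\|/\sigma$ of $x$, which proves (c).\qed\medskip

To describe the Newton subproblem at $u=t\xi$ in these terms, define
\[
\Theta_{t,\xi}(x):=t^{-2}\big(F_2(tx)-F(t\xi)-tF'(t\xi)(x-\xi)\big).
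\]
For $v=tx$ and any $p\in\R^m$, we have
\begin{equation}\label{theta}
t^2p\in F(u)+F'(u)(v-u)+C(v)\iff p+\Theta_{t,\xi}(x)\in\Sigma_t(x).
\end{equation}
It follows from \eqref{taylor} that, uniformly for bounded $x$ and $\xi$,
\begin{equation}\label{thetaexp}
\Theta_{t,\xi}(x)=\tfrac12B(x)x-B(\xi)\big(x-\tfrac12\xi\big)+O(t),\qquad\Theta_{t,\xi}'(x)=B(x)-B(\xi)+O(t).
\end{equation}
We say that $\{u_k\}$ converges to $\bar u$ {\em along $w$ with ratio $r$} if $(u_k-\bar u)/\|u_k-\bar u\|\to w$ and $\|u_{k+1}-\bar u\|/\|u_k-\bar u\|\to r<1$.

\begin{theorem}\label{th.ratio}
Assume \eqref{semi}, and let $C$ be maximal monotone. Let $S$ be Gfrerer regular in a unit critical direction $w$ that is isolated among the unit critical directions. For $r\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item[\bf(a)] $\frac12(1-r)^2B(w)w\in r^2D^2S(w)$.
\item[\bf(b)] Some sequence \eqref{JN} converges to $\bar u$ along $w$ with ratio $r$.
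\item[\bf(c)] There are $\ep,\delta>0$ such that method \eqref{JN}, started at any $u_0\in V_\delta(w)$, has at each step an iterate with $\|u_{k+1}-\bar u-r(u_k-\bar u)\|\le\ep\|u_k-\bar u\|$, and every sequence of such iterates converges to $\bar u$ along $w$ with ratio $r$.
\end{enumerate}
\end{theorem}
\pf Put $b:=\frac12B(w)w$. By \eqref{thetaexp}, for every $s>0$ we have
\begin{equation}\label{ray}
\Theta_{t,\xi}(x)\to(1-s)^2b\quad\mbox{as }t\searrow0,\ \xi\to w,\ x\to sw.
\end{equation}
Implication (c)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(a) follows from \eqref{theta} and \eqref{ray} with $t=\|u_k\|$. Assume (a), and apply Lemma~\ref{l.second} to $h:=rw$ and $\eta:=(1-r)^2b$. Fix a small positive number $\rho<\min\{a,r,1-r\}$ such that all critical directions in $h+\rho\B$ are multiples of $w$.\\[0.5ex]
{\bf Step 1}. Consider the solutions $(x,y)$ to the system
\begin{equation}\label{homot}
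y\in\Sigma_t(x),\qquad y=(1-\lambda)\eta+\lambda\Theta_{t,\xi}(x),\qquad\|x-h\|\le\rho.
\end{equation}
We claim that they tend to $(h,\eta)$ as $t\searrow0$ and $\xi\to w$, uniformly in $\lambda\in[0,1]$. They are bounded, and any limit point satisfies $y\in D^2S(x)$. Hence $x=sw$ with $|s-r|\le\rho$. By \eqref{ray}, we have $y=\kappa^2b$ with some $\kappa$ between $1-r$ and $1-s$. Homogeneity gives us $\eta\in D^2S(s'w)$ for $s':=s(1-r)/\kappa$. If $\rho$ is small, then $|s'-r|<a$, and Lemma~\ref{l.second}(c) yields $s'=r$. On the other hand, $s>r$ implies $s'\ge s$, and $s<r$ implies $s'\le s$. Thus $s=r$, which proves the claim.\\[0.5ex]
{\bf Step 2}. Let us show that \eqref{homot} is solvable for $\lambda=1$ when $t$ and $\|\xi-w\|$ are small. By the Minty parametrization \cite[Theorem~12.15]{RW}, $\gph\Sigma_t$ is homeomorphic to $\R^n$. Its subset
\[
\big\{(x,y)\in\gph\Sigma_t\;\big|\;\|x-h\|<\rho,\ \|y-\eta\|<\rho\big\}
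\]
is open and relatively compact. By Lemma~\ref{l.second}(b), it has a connected component $\Omega$ containing a point with $y=\eta$. The projection $(x,y)\mapsto y$ is open and has finite fibers on $\Omega$ by Lemma~\ref{l.second}(a).

The local indices of a continuous, open, and discrete mapping from a connected open subset of $\R^n$ into $\R^n$ are nonzero and all of the same sign; see \cite{Vai} and \cite[Section~I.4]{Ric}. Hence the Brouwer degree of $y-\eta$ on $\Omega$ is nonzero. By Step~1, the homotopy $y-(1-\lambda)\eta-\lambda\Theta_{t,\xi}(x)$ does not vanish on the boundary of $\Omega$. It therefore has a zero in $\Omega$ for $\lambda=1$.\\[0.5ex]
{\bf Step 3}. Put $\ep:=\rho/2$. By \eqref{theta} and the previous steps, there is $\delta_1\le\ep$ with the following property. Whenever $t\le\delta_1$ and $\xi\in w+\delta_1\B$ is a unit vector, we find $tx\in\Nw(t\xi)$ with $\|x-r\xi\|\le\ep$.

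Every such $x$ solves \eqref{homot} with $\lambda=1$ and has $0<\|x\|\le r+\ep<1$. The values $\Theta_{t,\xi}(x)$ are bounded, and so all limit points of such $x$ as $t\searrow0$ are critical directions in $h+\rho\B$. Thus $x/\|x\|\to w$ as $t\searrow0$, uniformly in $\xi$. For small $\delta\le\delta_1$, the iteration from $V_\delta(w)$ can therefore be continued indefinitely. It converges to $\bar u$, and its directions converge to $w$. By Step~1, the ratios converge to $r$.\qed\medskip

If $C$ is conic, then $\frac12B(w)w\in D^2S(w)$, and (a) holds with $r=1/2$. The next example shows that every ratio occurs for curved graphs. It also shows that no condition on $S$ alone can replace conicity in Theorem~\ref{th.main}.

\begin{example}
Let $P:=\{u\in\R^2\mid2u_2\ge u_1^2\}$, which is described by a $2\times2$ linear matrix inequality. Put $C:=N_P$, $\bar u:=0$, and
\[
F(u):=\big(-u_1+\beta u_1^2+2(1-\beta)u_2,\ 1\big),\qquad\beta\in\R.
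\]
Near the origin, $\gph S$ is given by $u=(s,s^2/2)$ and $y_1=s^2-y_2s$, independently of $\beta$. Hence $Z=\R\times\{0\}$ and $\Reg(u,y;S)=|2s-y_2|/(1+s^2)$. For $w:=(1,0)$, we get $\gamma(w)=2$ and $D^2S(w)=\{1\}\times\R$.

A point $v$ belongs to $\Nw(u)$ if and only if $2v_2=v_1^2$ and $v_1^2=\beta(v_1-u_1)^2$. For $\beta>0$, the method converges along $w$ with ratio $\sqrt\beta/(1+\sqrt\beta)$, in agreement with Theorem~\ref{th.ratio}. For $\beta<0$, the subproblem has no solution at all unless $u_1=0$.\qed
\end{example}

This breakdown is avoided by following the solutions to $\mu^2\eta\in S(u)$ with a secant predictor. Extrapolation in a fractional power of the homotopy parameter is familiar from endgames for polynomial equations \cite{MSW} and from interior-point methods \cite{Miz}. A recent superlinear endgame for corank-one polynomial systems is given in \cite{KKZ}.

Given $\mu>0$ and $u_1,u_2\in\R^n$, put $\mu_k:=\mu/k!$. For $k\ge2$, define
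\begin{equation}\label{inertial}
z_k:=u_k+\frac{k}{k^2-1}(u_k-u_{k-1}),\qquad\mu_{k+1}^2\eta\in F(z_k)+F'(z_k)(u_{k+1}-z_k)+C(u_{k+1}),
\end{equation}
where $u_{k+1}$ is any solution nearest to $z_k$. Each iteration requires one subproblem of type \eqref{JN}.

\begin{theorem}\label{th.inertial}
Assume \eqref{semi}. Let $S$ be Gfrerer regular in a critical direction $w$, and let $\eta\in D^2S(w)$. Then there is $\delta>0$ such that, whenever $\mu\le\delta$ and $\|u_i-\bar u-\mu_iw\|\le\delta\mu_i$ for $i=1,2$, iteration \eqref{inertial} is well-defined and $(u_k-\bar u)/\mu_k\to w$. In particular, $\{u_k\}$ converges to $\bar u$ Q-superlinearly.
\end{theorem}
\pf Apply Lemma~\ref{l.second} with $h:=w$.\\[0.5ex]
{\bf Step 1}. Let $t$ and $p:=\|\xi-w\|$ be small, and put $T:=\Sigma_t-\Theta_{t,\xi}$. We claim that the inclusion $\eta\in T(x)$ is solvable and that each solution nearest to $\xi$ satisfies
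\begin{equation}\label{corr}
\|x-w\|\le c(p^2+t^\alpha).
\end{equation}
It follows from \eqref{thetaexp} that
\[
\|\Theta_{t,\xi}(x)\|\le c(\|x-\xi\|^2+t),\qquad\|\Theta_{t,\xi}'(x)\|\le c(\|x-\xi\|+t).
\]
By \eqref{sum} and Lemma~\ref{l.second}(a), we thus have $\Reg(\cdot,\cdot\,;T)\ge\sigma/2$ on a neighborhood of $(w,\eta)$ that is independent of $t$ and $\xi$. Let $x^*$ be a point given by Lemma~\ref{l.second}(b). Then $\eta-\Theta_{t,\xi}(x^*)\in T(x^*)$ and $\|\Theta_{t,\xi}(x^*)\|\le c(p^2+t^\alpha)$. Lemma~\ref{l.cover} provides a solution within $c(p^2+t^\alpha)$ of $w$. Each solution nearest to $\xi$ therefore has $\|x-\xi\|\le c(p+t^\alpha)$. Applying Lemma~\ref{l.second}(c) with $y=\eta+\Theta_{t,\xi}(x)$ gives us \eqref{corr}.\\[0.5ex]
{\bf Step 2}. Put $e_k:=\|u_k/\mu_k-w\|$ and $\theta_k:=k/(k^2-1)$. For $k\ge2$, we have
\[
(1+\theta_k)\mu_k-\theta_k\mu_{k-1}=\mu_{k+1},\qquad1+\theta_k\le2,\qquad\theta_k\mu_{k-1}\le2\mu_k.
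\]
Consequently, $p_k:=\|z_k/\mu_{k+1}-w\|\le2(k+1)(e_k+e_{k-1})$. Suppose that $e_j\le\ep/j^2$ for $j=k-1$ and $j=k$, where $\ep>0$ is small. Then $p_k\le36\ep/(k+1)$. By \eqref{theta} and Step~1 with $t=\mu_{k+1}$ and $\xi=z_k/t$, the iterate $u_{k+1}$ exists and
\[
e_{k+1}\le c\Big(\frac{\ep^2}{(k+1)^2}+\frac{\mu^\alpha}{((k+1)!)^\alpha}\Big).
\]
Choose first $\ep$ and then $\delta\le\ep/4$ so small that the right-hand side is at most $\ep/(k+1)^2$ for all $k$. Induction now yields $e_k\le\ep/k^2$ for all $k$, which completes the proof.\qed

\begin{remark}
The vector $\eta$ need not be known exactly. By Lemmas~\ref{l.cover} and \ref{l.second}, every $\eta'$ near $\eta$ belongs to $D^2S(w')$ for some $w'$ near $w$. Moreover, $\gamma(w')>0$ by lower semicontinuity. Thus Theorem~\ref{th.inertial} applies to an open set of homotopy vectors.
\end{remark}

\begin{remark}
Let $C_0$ in \eqref{VS} be a finite product of convex polyhedra and cones of semidefinite matrices. The projector $\Pi$ onto $C_0$ satisfies $\Pi(z+th)=\Pi(z)+t\Pi'(z;h)+O(t^2)$ by its strong semismoothness \cite{SS}. Since $\gph N_{C_0}$ consists of the pairs $(\Pi(z),z-\Pi(z))$, each critical direction $w$ is tangent to a curve $(\bar u+tw+O(t^2),O(t^2))$ in $\gph S$. Hence $D^2S(w)\ne\varnothing$. For KKT systems of nonlinear semidefinite programs with sufficiently smooth data, Gfrerer regularity in one critical direction is therefore the only regularity assumption in Theorem~\ref{th.inertial}.
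\end{remark}

\section{Conclusions and Future Research}\label{sec.conc}

For conic mappings, the subderivative of the LSV function is the resolvent constant of the proximal iteration into which Newton's method turns at a singular solution. This yields a convergence theory for generalized equations under Gfrerer regularity in one critical direction. For variational inequalities over polyhedra, the condition is exact and allows quadratic convergence. For curved semialgebraic graphs, the unmodified method also depends on how $S$ is split into $F$ and $C$, while the inertial variant converges regardless of the splitting.

All the results are local and directional, and several questions remain open. We do not know whether the error bound \eqref{EB} can be removed from Theorem~\ref{th.main} for cones that are not semialgebraic. Local uniqueness of the iterates and quadratic convergence have been proved only for variational inequalities over polyhedra. Finally, for curved graphs with a nonisolated critical ray, the behavior of the unmodified method is still to be described.

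\end{document}
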